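# Finite Total Prediction Error for Unknown Nonexpansive Dynamics, with a Sharp Smoothness Threshold for the Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-step prediction of an unknown nonlinear system whose hidden state lies in a Euclidean ball of dimension $d$. The transition map is 1-Lipschitz, and it need not be differentiable, contractive, or observable. Existing polylogarithmic error bounds for this class depend on a system-specific condition number. We give guarantees that hold for the entire class. When the sensor is linear, a sliding-window least squares predictor has total squared error $O(d^6)$ over an infinite horizon, so neither the horizon nor the curse of dimensionality enters. When the sensor is an unknown function of Hölder smoothness $\beta$, the minimax total error over $T$ rounds is $T^{\max\{0,\,1-2\beta/D\}+o(1)}$, where $D=\lfloor d/2\rfloor+1$. Subpolynomial error is therefore possible exactly when $\beta\ge D/2$, however rough the dynamics are.

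## 1. Introduction

Forecasting a system from its past measurements is a basic task in control, time series analysis, and sequence modeling. A natural class of nonlinear systems consists of the *nonexpansive* (or marginally stable) ones, in which trajectories never move apart. Such systems confront a forecaster with two difficulties. First, the transition map is an arbitrary Lipschitz function of $d$ variables, and estimating such a function takes a number of samples exponential in $d$. Second, the state is hidden and its initial value may never be forgotten, so arguments based on mixing do not apply.

Dogariu, Brahmbhatt, and Hazan (2026) proved that spectral filtering predicts these systems with total squared error polylogarithmic in the horizon $T$ and in a condition number $Q_\star$. This number is defined through a limit of increasingly fine linearizations, and their result does not bound it over the class. This leaves open when nonexpansiveness alone guarantees a small total error. We show that the answer depends on the regularity of the sensor, and we locate the threshold.

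### 1.1. Application to Recurrent Networks

Consider a network $x_{t+1}=\mathrm{ReLU}(Wx_t)$ with output $y_t=Hx_t$, where $W$ and $H$ are unknown and have spectral norm at most one. Its transition map can have exponentially many linear pieces. The forecaster sees neither which piece is active nor when it changes. Our first theorem implies that its output can nevertheless be predicted forever with total squared error polynomial in the width of the network.

### 1.2. Contributions

We make three contributions.

1. For linear sensors, we bound the total squared error by $O(d^6)$ for every horizon, using only the last $O(d^2)$ observations (Theorem 1). The guarantee tolerates adversarial disturbances and extends to polynomial sensors. To our knowledge, no horizon-free bound was known for this class in general dimension, even with the full state observed.
2. For $\beta$-Hölder sensors and any fixed $\eta>0$, we give a polynomial-time predictor with error $O(T^{\max\{0,1-2\beta/D\}+\eta})$ (Theorem 2).
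3. We prove that this exponent is optimal for every $d$ and $\beta$, and that linear sensors can force error $d$ (Theorem 3).

## 2. Literature review

Our results draw on work on online prediction, adaptive filtering, and recurrence.

### 2.1. Online prediction of dynamical systems

Marginally stable *linear* systems can be predicted without being identified (Hazan et al. 2017, Ghai et al. 2020, Pai and Zheng 2026). The closest work on nonlinear systems is Dogariu et al. (2026), on which Galanti et al. (2026) build. Its bound involves $Q_\star$ and two spectral gap parameters, but has no explicit dependence on $d$, so it can be smaller than ours on particular systems. Our bounds need no spectral information. They fit the program of Hazan, Shalev-Shwartz, and Srebro (2025), who ask for finite-sample guarantees stated in terms of the structure of a class of systems.

Treating the transition map as a generic Lipschitz function is much more costly. With the full state observed and $d>2$, the usual packing argument for nearest-neighbor prediction gives error $O(T^{1-2/d})$.

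### 2.2. Adaptive filtering

We fit a norm-constrained filter to recent data and compare it with an unknown good filter by commuting two convolutions. This idea is due to Nemirovski; see Juditsky and Nemirovski (2009) and, for a least squares version, Ostrovsky et al. (2016). Bounded polynomials with prescribed zeros on the unit circle, which we also use, go back to Halász (1983). What we add is that every nonlinear nonexpansive trajectory admits good filters whose residuals are summable over time.

### 2.3. Recurrence of nonexpansive systems

Nonexpansive flows act isometrically on their compact limit sets (Dafermos and Slemrod 1973), and in Euclidean space these sets are tori (Duvall and Sontag 2024). Such results do not control the transient, which can be arbitrarily long. Quantitative recurrence for measure-preserving systems is governed by the dimension of the space (Boshernitzan 1993). For smooth sensors we need a finite-time statement that covers transients and involves only about half the dimension (Proposition 3).

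## 3. Model description

Section 3.1 defines the problem, Section 3.2 lists our assumptions, and Section 3.3 collects the classical results that we use.

### 3.1. The Prediction Problem

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$. An unknown triple $(f,h,x_0)$ generates
$$x_{t+1}=f(x_t),\qquad y_t=h(x_t),\qquad t=0,1,\dots$$
In round $t$ the forecaster knows $y_0,\dots,y_{t-1}$ and outputs $\hat y_t$. Its total error is
$$L_T=\sum_{t=0}^{T-1}\|\hat y_t-y_t\|^2 .$$
We write $k=\lfloor d/2\rfloor$, $D=k+1$, and $u_+=\max\{u,0\}$.

### 3.2. Technical Assumptions

**Assumption 1.** *We have $x_0\in\mathbb B$, and $f:\mathbb B\to\mathbb B$ satisfies $\|f(x)-f(x')\|\le\|x-x'\|$.*

After rescaling, this covers every bounded trajectory of a nonexpansive map of $\mathbb R^d$, because composing with the projection onto $\mathbb B$ preserves the trajectory. Its main consequence is that $t\mapsto\|x_t-x_{t+s}\|$ is nonincreasing for each lag $s$. We combine it with one of the next two assumptions.

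**Assumption 2 (Linear sensor).** *$h(x)=Hx$ for a matrix $H$ of spectral norm at most one.*

The output dimension is arbitrary, so both a single coordinate and the full state are included.

**Assumption 3 (Smooth sensor).** *The function $h:\mathbb R^d\to\mathbb R$ and its partial derivatives up to order $\lceil\beta\rceil-1$ are bounded by one. Those of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant one.*

Here $\beta>0$ is arbitrary. The Lipschitz sensors of Dogariu et al. (2026) correspond to $\beta=1$.

### 3.3. Preliminaries

A *filter* is a finitely supported real sequence $a=(a_u)_{u\ge0}$ with $a_0=1$. We write $(a*y)_t=\sum_u a_uy_{t-u}$. We use three known facts.

- **(F1)** If $G,G'$ are positive semidefinite, then $\|G^{1/2}-G'^{1/2}\|_F^2\le\|G-G'\|_*$, where $\|\cdot\|_*$ is the nuclear norm (Powers and Størmer 1970).
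- **(F2)** A nonzero, nonnegative, even trigonometric polynomial $V$ of degree at most $m$ equals $|p(e^{i\theta})|^2$ for a real polynomial $p$ of degree at most $m$ with $p(0)^2=\exp\big(\frac1{2\pi}\int_{-\pi}^{\pi}\log V\big)$. This is the Fejér–Riesz theorem together with Jensen's formula.
- **(F3)** For outcomes and $N$ expert predictions in $[-1,1]$, the exponentially weighted average with rate $1/8$ has total squared error at most $8\log N$ above that of the best expert (Cesa-Bianchi and Lugosi 2006, Section 3.3).

The positive constants $c,C$ may change from line to line. They are universal in Theorem 1 and Proposition 2. Elsewhere they may depend on $d$ and on the other fixed parameters of the statement, but never on the system or the horizon.

## 4. Predictors for Nonexpansive Systems

We treat linear sensors in Section 4.1, smooth sensors in Section 4.2, and lower bounds in Section 4.3. We explain the arguments here and give complete proofs in the Appendix.

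### 4.1. Linear Sensors

#### 4.1.1. SWIFT Algorithm

Our basic predictor, Sliding-WIndow FilTering (SWIFT), takes a finite set $U$ of positive lags and a radius $A\ge1$. Let $U_0=U\cup\{0\}$.

> **Algorithm 1: SWIFT$(U,A)$.** In round $t$:
> 1. If $t<2\max U$, predict $0$.
> 2. Otherwise, among filters $b$ supported on $U_0$ with $\|b\|_2\le A$, choose one that minimizes $\sum_{u\in U}\|(b*y)_{t-u}\|^2$.
> 3. Predict the projection of $-\sum_{u\in U}b_uy_{t-u}$ onto the unit ball.

Step 2 is a convex problem that involves only past observations. We treat it as solved exactly. An additive accuracy of $t^{-2}$ would change our bounds only by a constant.

#### 4.1.2. SWIFT Error

Let $A_0\ge1$ be the universal constant of Proposition 2 below.

**Theorem 1 (Finite total error).** *Under Assumptions 1 and 2, SWIFT with $U=\{1,\dots,(d+1)^2\}$ and $A=A_0$ satisfies*
$$\sum_{t=0}^{\infty}\|\hat y_t-y_t\|^2\le Cd^6 .$$
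*More generally, if $x_{t+1}=f(x_t)+w_t\in\mathbb B$ for arbitrary disturbances $w_t$, then $L_T\le Cd^6\big(1+\sum_{t<T}\|w_t\|\big)$.*

The theorem rests on two propositions. The first compares SWIFT with any feasible filter. That filter may change in every round at no cost.

**Proposition 1 (Comparison).** *If $t\ge2\max U$ and $\|y_t\|\le1$, then every filter $a$ supported on $U_0$ with $\|a\|_2\le A$ satisfies*
$$\|\hat y_t-y_t\|^2\le4A^2\sum_{u\in U_0}\|(a*y)_{t-u}\|^2 .$$

The second produces a good filter whenever a time shift nearly preserves inner products.

**Proposition 2 (Existence of a filter).** *There is a universal constant $A_0$ with the following property. Let $z_0,\dots,z_N\in\mathbb R^r$ with $N\ge m:=r^2$, and put $E_{ij}=\langle z_{i+1},z_{j+1}\rangle-\langle z_i,z_j\rangle$. Then some filter $a$ supported on $\{0,\dots,m\}$ has $\|a\|_2\le A_0$ and*
$$\sum_{t=m}^N\|(a*z)_t\|^2\le A_0^2r^2\sum_{0\le i,j<N}|E_{ij}| .$$

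The proof approximates the vectors by an orbit of an orthogonal matrix and cancels its eigenvalues. Note that the *squared* residual is bounded by the *first* power of $E$. Distances along a nonexpansive trajectory are bounded and monotone, so each diagonal of $E$ is absolutely summable once the trajectory is centered at a fixed point. Summing over windows gives Theorem 1. The same reasoning applies to polynomial features.

**Corollary 1.** *Under Assumption 1, let $h$ be a real polynomial of degree at most $q$ with $|h|\le1$ on $\mathbb B$. Then SWIFT with $U=\{1,\dots,\binom{d+q}{q}^2\}$ and $A=A_0$ has $L_T\le C(d,q)$ for all $T$.*

### 4.2. Smooth Sensors

#### 4.2.1. SWIFT-S Algorithm

A smooth sensor has components at many spatial scales, and we assign a separate lag to each scale. Fix an integer $J\ge1$, let $q=\lceil J\beta\rceil$, and let $R_q$ be the number of monomials in $d$ variables of degree less than $q$. For $j=J,J-1,\dots,1$, define
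$$\nu_j=\prod_{l>j}(2m_l+1),\qquad m_j=(\nu_jR_q)^2,$$
and set $A=\prod_j A_0\sqrt{m_j+1}$. These numbers do not depend on the horizon.

> **Algorithm 2: SWIFT-S.** Predict $0$ in round $0$. For $T_0=1,2,4,\dots$, in rounds $T_0\le t<2T_0$:
> 1. Set $\zeta=T_0^{-1/(D(J+3))}$ and $n_j=\lceil\zeta^{-(j+2)D}\rceil$ for $1\le j\le J$.
> 2. For each integer tuple $(s_1,\dots,s_J)$ with $1\le s_j\le n_j$, run SWIFT$(U,A)$ with $U_0=\{\sum_j i_js_j:0\le i_j\le m_j\}$.
> 3. Combine these experts as in (F3), starting from uniform weights.

There are at most $T_0^J$ experts, so the running time is polynomial in the horizon for fixed $d,\beta,J$.

#### 4.2.2. SWIFT-S Error

**Theorem 2 (Smooth sensors).** *Let $\eta>0$ and $J=\lceil3/\eta\rceil$. Under Assumptions 1 and 3, SWIFT-S satisfies*
$$L_T\le C(d,\beta,\eta)\,T^{(1-2\beta/D)_++\eta}\qquad\text{for all }T.$$

We again use two propositions. The first supplies lags over which the state hardly moves.

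**Proposition 3 (Recurrence).** *Under Assumption 1, for every $n\ge2$ there is a lag $1\le s\le n$ such that*
$$\|x_t-x_{t-s}\|\le C(\log 2n)^C\,n^{-1/D}\qquad\text{for all }t\ge n.$$

The pigeonhole principle gives only the exponent $1/d$. We group times by the proximity of their states and bound the growth in the number of groups when the resolution is tripled. The growth factor is at most $3^{k+1}$ except at scales where the trajectory bends. Bends at well-separated scales are nearly orthogonal, so there are few exceptions.

The second proposition uses one such lag to cancel one component of the sensor near several prescribed times at once. We write $g(x)$ for the sequence $(g(x_t))_t$.

**Proposition 4 (One scale).** *Fix integers $q,\nu\ge1$ and let $m=(\nu R_q)^2$. Let $\rho>0$ and $0<\zeta\le1/m$, and let $n\ge s\ge1$ and $P\ge ms$ be integers. Suppose that Assumption 1 holds, that $\|x_t-x_{t-s}\|\le\zeta\rho$ for all $t\ge n$, and that $g$ is smooth with $\|\partial^\alpha g\|_\infty\le\Gamma\rho^{-|\alpha|}$ for $|\alpha|\le q$.*

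*Then there are numbers $\Delta(\tau)\ge0$, for $\tau\ge n+P$, with $\sum_\tau\Delta(\tau)\le mP$ and the following property. For every set $\mathcal V$ of at most $\nu$ such times, some filter $a$ supported on $\{0,s,\dots,ms\}$ has $\|a\|_2\le A_0$ and*
$$|(a*g(x))_{\tau-w}|^2\le C(d,q,\nu)\,\Gamma^2\Big(\zeta^{2q}+\sum_{\tau'\in\mathcal V}\Delta(\tau')\Big)$$
*for all $\tau\in\mathcal V$ and $0\le w\le P-ms$.*

To obtain Theorem 2, we convolve one filter per scale. Fine scales need long lags, but their amplitudes $\Gamma$ are small. Coarse scales have large amplitudes and cannot afford to pay for the long lags. The set $\mathcal V$ resolves this, because a coarse filter is fitted simultaneously at the few distant times that the finer filters reach.

### 4.3. Lower Bounds

**Theorem 3.** *For every predictor, possibly randomized, the following hold.*

*(a) If $T\ge d$, some system satisfying Assumptions 1 and 2 has $\mathbb E L_T\ge d$.*

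*(b) For every $T\ge1$, some system satisfying Assumptions 1 and 3 has $\mathbb EL_T\ge c(d,\beta)\,T^{(1-2\beta/D)_+}$.*

## 5. Implications and Extensions

1. *The sensor determines the difficulty.* The lower bounds use linear dynamics. Allowing arbitrary nonexpansive dynamics therefore leaves the exponent of $T$ unchanged for every $\beta$.
2. *Lipschitz sensors require a system-specific parameter.* For $\beta=1$ and $d\ge4$, Theorem 3 forces polynomial error. A polylogarithmic guarantee such as that of Dogariu et al. (2026) must then involve a quantity like $Q_\star$. For linear and polynomial sensors, none is needed.
3. *Slight expansion is tolerated.* If $f:\mathbb B\to\mathbb B$ is $(1+\lambda)$-Lipschitz, its trajectories are those of $f/(1+\lambda)$ with disturbances of norm at most $\lambda$. For linear sensors, Theorem 1 then gives $L_T\le Cd^6(1+\lambda T)$.

## 6. Conclusion

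Unknown nonexpansive systems can be predicted with finite total error through linear or polynomial sensors. For Hölder sensors, the minimax exponent is $(1-2\beta/D)_+$. Two finer questions remain open. For linear sensors, our bounds leave a gap between $d$ and $d^6$. For $\beta>D/2$, we prove subpolynomial error but do not decide whether it can be bounded. All our results assume exact observations.

## Appendix: Proofs of Theoretical Results

### A.1. Proposition 1

Projection cannot increase the error, and the error before projection is $(b*y)_t$. Convolutions commute and $a_0=1$, so
$$(b*y)_t=\sum_{u\in U_0}b_u(a*y)_{t-u}-\sum_{u\in U}a_u(b*y)_{t-u}.$$
By Cauchy–Schwarz and the optimality of $b$, each sum has norm at most $A\big(\sum_{u\in U_0}\|(a*y)_{t-u}\|^2\big)^{1/2}$. ∎

### A.2. Proposition 2

*Step 1: an orthogonal approximation.* Let $Z$ and $Z'$ have columns $z_0,\dots,z_{N-1}$ and $z_1,\dots,z_N$. Put $G=Z^\top Z$ and $G'=Z'^\top Z'$. By polar decomposition,
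$$\|Z'Z^\top\|_*=\|G'^{1/2}G^{1/2}\|_*\ge\operatorname{tr}(G'^{1/2}G^{1/2}).$$
Minimizing over orthogonal $r\times r$ matrices $O$ and using (F1), we get
$$\min_O\|Z'-OZ\|_F^2=\operatorname{tr}G+\operatorname{tr}G'-2\|Z'Z^\top\|_*\le\|G'^{1/2}-G^{1/2}\|_F^2\le\sum_{i,j}|E_{ij}|. \tag{1}$$
Fix a minimizer $O$, with eigenvalues $e^{i\theta_1},\dots,e^{i\theta_r}$. Put $v_t=z_t-Oz_{t-1}$ for $1\le t\le N$.

*Step 2: the filter.* Let $n=r+1$ and $F(\theta)=|n^{-1}\sum_{l=0}^{r}e^{il\theta}|^2$. Then
$$1-F(\theta)=n^{-2}\sum_{l,l'=0}^{r}\big(1-\cos((l-l')\theta)\big)\le r^2|1-e^{i\theta}|^2. \tag{2}$$
For $|\theta|\le2\pi/n$, the terms with $|l-l'|\le n/2$ give $1-F(\theta)\ge cn^2\theta^2$. For $2\pi/n\le|\theta|\le\pi$, we have $F(\theta)\le\pi^2/(n\theta)^2\le1/4$. Integrating over these two ranges gives $\int_{-\pi}^{\pi}\log(1-F)\ge-C/n$.

The function $V(\theta)=\prod_{j=1}^r(1-F(\theta+\theta_j))$ has degree at most $m$ and values in $[0,1]$. It is even because $O$ is real, and $\int\log V\ge-C$. Take $p$ from (F2), and let $a$ be the coefficient sequence of $a(\omega)=p(\omega)/p(0)$. Then $|a(e^{i\theta})|^2\le A_0^2V(\theta)$ for a universal $A_0$. In particular, $\|a\|_2\le A_0$.

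*Step 3: the residual.* Since $a(e^{-i\theta_j})=0$, the quotient $p_j(\omega)=a(\omega)/(1-e^{i\theta_j}\omega)$ is a polynomial of degree less than $m$. By (2), $|p_j|\le A_0r$ on the unit circle.

In a unitary eigenbasis of $O$, the $j$th coordinate of $(a*z)_t$ equals $(p_j*v^{(j)})_t$ for $m\le t\le N$. Parseval's identity gives $\sum_{t=m}^N\|(a*z)_t\|^2\le A_0^2r^2\sum_t\|v_t\|^2$. Now apply (1). ∎

### A.3. Theorem 1 and Corollary 1

By Brouwer's theorem, $f$ has a fixed point $x^*\in\mathbb B$. Put $z_t=(x_t-x^*,1)$, $r=d+1$, and $m=r^2$. Then $y_t=\tilde Hz_t$ for a matrix with $\|\tilde H\|\le\sqrt2$. Let $\Omega=1+\sum_{t<T}\|w_t\|$, and consider only time indices below $T$.

The sequence $\|x_t-x_{t+s}\|^2$ lies in $[0,4]$ and increases by at most $4(\|w_t\|+\|w_{t+s}\|)$ at step $t$. Its total variation is therefore at most $C\Omega$. The same holds for $\|x_t-x^*\|^2$. By polarization,
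$$\sum_i|E_{i,i+s}|\le C\Omega\qquad\text{for every }s. \tag{3}$$

For $t\ge2m$, apply Proposition 2 to $z_{t-2m},\dots,z_t$ and use the resulting filter in Proposition 1. This gives
$$\|\hat y_t-y_t\|^2\le Cr^2\sum_{t-2m\le i,j<t}|E_{ij}|.$$
Each pair $(i,j)$ occurs for at most $2m$ values of $t$, and fewer than $4m$ diagonals occur. The first $2m$ rounds cost at most $2m$. Hence $L_T\le2m+Cr^2m^2\Omega\le Cd^6\Omega$.

For Corollary 1, let $z_t$ list the monomials in $x_t-x^*$ of degree at most $q$, scaled so that
$$\langle z_i,z_j\rangle=(1+\langle x_i-x^*,x_j-x^*\rangle)^q.$$
By equivalence of norms on polynomials of degree at most $q$, we have $y_t=\langle\theta,z_t\rangle$ with $\|\theta\|\le C(d,q)$. The map $u\mapsto(1+u)^q$ is Lipschitz on $[-4,4]$, so (3) holds with a constant depending on $q$. The rest of the proof is unchanged, with $r=\binom{d+q}{q}$. ∎

### A.4. Proposition 3

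Let $\varepsilon=\min_{0\le i<j\le n}\|x_i-x_j\|$ and $\Lambda=\lceil\log_2n\rceil$. By monotonicity of distances, it suffices to prove $\varepsilon\le C\Lambda^Cn^{-1/D}$. We may assume that $n$ is large and that $\varepsilon\ge1/n$.

Write $S(i,j)=\|x_i-x_j\|^2$, $\gamma=1/\Lambda$, and $\kappa=c_1\gamma^2$. The constant $c_1=c_1(d)\in(0,1)$ is fixed in Lemma 4.

**Lemma 1.** *There is an interval $\mathcal W\subseteq[0,n]$ of length at least $c\kappa n/\Lambda^3$ such that $S(i,j)\le(1+\kappa)S(i',j')$ whenever $i,j,i',j'\in\mathcal W$ and $j-i=j'-i'$.*

*Proof.* Let $L=\lfloor c_2\kappa n/\Lambda^3\rfloor$ with $c_2$ small. For each of the at most $\Lambda+2$ powers of two $R\in[1/n,2]$, define
$$\Phi_R(t)=\sum_{|u|\le2L}\Big(1-\frac{S(t,t+u)}{4R^2}\Big)_+,\qquad t\ge2L.$$
These functions are nondecreasing, with values in $[1,4L+1]$. So $\sum_R\log\Phi_R$ increases by at most $C\Lambda^2$ in total. Cutting $[2L,n]$ into blocks of length $5L$, we find a block $[t_0,t_0+5L]$ with
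$$\Phi_R(t_0+5L)\le(1+\delta)\Phi_R(t_0)\quad\text{for all }R,\qquad\text{where }\delta=C\Lambda^2L/n.$$
Take $\mathcal W=[t_0+3L,t_0+4L]$ and fix a lag $1\le s\le L$. By monotonicity, there are an $R$ and an interval $I'\subseteq[t_0+2L,t_0+3L)$ with $|I'|\ge L/(\Lambda+2)$ on which $R/2<\|x_i-x_{i+s}\|\le R$.

At least $\Phi_R(t_0)$ times in $[t_0-2L,t_0+2L]$ have states within $2R$ of $x_{t_0}$. Divide this ball into $C$ sets of diameter at most $R$, and divide the time range into $C\Lambda$ intervals of at most $|I'|$ points. Take the most populous combination and translate its times forward into $I'$. This does not increase distances. We obtain $Q\subseteq I'$ with $|Q|\ge c\Phi_R(t_0)/\Lambda$ whose states have diameter at most $R$.

Consider the matrix
$$X_{ij}=S(i,j+s)-S(i+2L,j+s+2L),\qquad i,j\in Q.$$
Its entries are nonnegative and its rank is at most $2d+4$. Since $S(i,j+s)\le4R^2$ and $|j+s-i|\le2L$, its $i$th row sum is at most
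$$4R^2\big(\Phi_R(i+2L)-\Phi_R(i)\big)\le4R^2\delta\,\Phi_R(t_0).$$
The trace is at most the rank times the spectral radius, and the spectral radius is at most the largest row sum. Hence some $i\in Q$ has
$$X_{ii}\le C\Lambda\delta R^2\le(\kappa/2)S(i,i+s),$$
provided $c_2$ is small. Since $\mathcal W\subseteq[i,i+2L]$, every squared distance at lag $s$ within $\mathcal W$ lies between $(1-\kappa/2)S(i,i+s)$ and $S(i,i+s)$. ∎

Move the origin of time so that $\mathcal W\supseteq[-3M,3M]$, where $M\ge cn/\Lambda^5$ is a multiple of three. Put $I=\{0,\dots,M-1\}$ and $\ell(s)=\|x_{|s|}-x_0\|$. Within this window, every distance at a lag $|s|\le3M$ is within a factor $\sqrt2$ of $\ell(s)$.

If a function $\chi$ is monotone with oscillation at most $\omega$ on an interval containing $I$ and $I+u$, telescoping gives
$$\frac1M\sum_{t\in I}|\chi(t+u)-\chi(t)|\le\frac{\omega|u|}{M}. \tag{4}$$

**Lemma 2.** *Let $r=3^k$, and let $e_1,\dots,e_r$ be the standard basis of $\mathbb F_3^r$. Suppose that $\phi:\mathbb F_3^r\to\mathbb R^d$ satisfies*
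$$\big|\,\|\phi(g+g')-\phi(g')\|-\|\phi(g)-\phi(0)\|\,\big|\le\tau\qquad\text{for all }g,g'.$$
*Then two of the points $\phi(0),\phi(e_1),\dots,\phi(e_r)$ are within distance $C\tau$.*

*Proof.* Let $\psi(g)^2$ be the average of $\|\phi(g+g')-\phi(g')\|^2$ over $g'$. Then $\|\phi(g)-\phi(g')\|$ is within $2\tau$ of $\psi(g-g')$. By Parseval's identity,
$$\psi(g)^2=\sum_\chi\mu_\chi|\chi(g)-1|^2,$$
where $\chi$ ranges over the characters and $\mu_\chi=\|\hat\phi(\chi)\|^2$.

Choose a basis $\chi_1,\dots,\chi_r$ of the dual space greedily, so that $\chi_i$ has the largest mass, denoted $\mu_i$, outside the span of its predecessors. Then $\mu_1\ge\dots\ge\mu_r$, and
$$\chi_1(g)=\dots=\chi_{i-1}(g)=1\quad\Longrightarrow\quad\psi(g)^2\le C\mu_i. \tag{5}$$
Two of the $3^k+1$ elements $0,e_1,\dots,e_r$ agree under $\chi_1,\dots,\chi_k$. Their images are within $2\tau+C\sqrt{\mu_{k+1}}$. It remains to show that $\mu_{k+1}\le C\tau^2$, and we may suppose $\mu_{k+1}>\tau^2$.

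Let $(g_i)$ be the basis dual to $(\chi_i)$. For $i\le k+1$, define
$$v_{i,\pm}=\frac{\phi(\pm g_i)-\phi(0)}{\sqrt{\mu_i}},\qquad v'_{i,\pm}=\frac{\big(\sqrt{\mu_\chi}\,(\chi(\pm g_i)-1)\big)_\chi}{\sqrt{\mu_i}},$$
viewing the second family as vectors in a real Euclidean space. By polarization and (5), the Gram matrices of the two families differ entrywise by at most $C\tau/\sqrt{\mu_{k+1}}$.

The first Gram matrix is singular, because $2k+2>d$. The second has least eigenvalue at least $3/2$. Indeed, only $v'_{i,\pm}$ are nonzero in coordinate $\chi_i$, and for real $\alpha,\alpha'$,
$$|\alpha(e^{2\pi i/3}-1)+\alpha'(e^{-2\pi i/3}-1)|^2\ge\tfrac32(\alpha^2+\alpha'^2).$$
Therefore $\tau/\sqrt{\mu_{k+1}}\ge c$. ∎

For $0<\sigma\le2$, call a set of integers *$\sigma$-tight* if any two of its elements satisfy $|u-v|\le\sigma M$ and $\ell(u-v)\le\sigma$. This property is invariant under translation. Put $\sigma_0=1/(2\cdot3^k)$.

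**Lemma 3.** *There is a constant $K_0=K_0(d)$, independent of $c_1$, with the following property. If $\sigma\le\sigma_0$, $Y\subseteq I$, and $\{3u:u\in Y\}$ is $\sigma$-tight, then $Y$ splits into at most $3^k$ parts, within each of which $\ell(u-v)\le K_0\sigma$.*

*Proof.* Let $r=3^k$, and take distinct $v_0,\dots,v_r\in Y$ if there are that many. For $g\in\mathbb F_3^r$, put $u(g)=\sum_jg_j(v_j-v_0)$, using representatives $g_j\in\{0,1,2\}$. Every such combination with coefficients in $[0,4]$ has absolute value at most $2r\sigma M\le M$.

Apply (4) to $t\mapsto\|x_{t+u(g)}-x_t\|$ with shift $u(g')$, and sum over all $g,g'$. We find $t\in I$ such that
$$\big|\,\|x_{t+u(g)+u(g')}-x_{t+u(g')}\|-\|x_{t+u(g)}-x_t\|\,\big|\le C\sigma\qquad\text{for all }g,g'.$$
The integers $u(g)+u(g')$ and $u(g+g')$ differ by a sum of at most $r$ lags $3(v_j-v_0)$. Each of these lags moves the state by at most $\sqrt2\sigma$. So Lemma 2 applies to $\phi(g)=x_{t+u(g)}$ with $\tau=C\sigma$. It yields $\ell(v_i-v_j)\le K_1\sigma$ for some $i\ne j$, where $K_1=K_1(d)$.

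A maximal subset of $Y$ whose pairs all have $\ell>K_1\sigma$ therefore has at most $r$ elements. Assign each element of $Y$ to one of them at $\ell$-distance at most $K_1\sigma$. The triangle inequality for states gives the claim with $K_0=4K_1$. ∎

Call a scale $\sigma\le\sigma_0$ *curved* if some lag $1\le u\le\sigma M/3$ satisfies
$$\sigma/3\le\ell(u)\le K_0\sigma\qquad\text{and}\qquad\ell(3u)\le\frac{3\ell(u)}{1+\gamma}.$$

**Lemma 4.** *If $c_1$ is small enough, there are no $d+1$ curved scales whose consecutive ratios are all at least $1/\kappa$.*

*Proof.* For a curved scale $\sigma$ with lag $u$, put $b_u(t)=x_{t+u}-2x_t+x_{t-u}$. Since
$$x_{3u}-x_0=3(x_u-x_0)+2b_u(u)+b_u(2u),$$
one of $b_u(u)$ and $b_u(2u)$ has norm at least $\gamma\sigma/6$. Moreover,
$$\|b_u(t)\|^2=2S(t,t+u)+2S(t-u,t)-S(t-u,t+u)$$
varies by at most $C\kappa\sigma^2$ over $I$, by Lemma 1. For small $c_1$, it follows that $\|b_u(t)\|\ge\gamma\sigma/12$ for all $t\in I$.

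Let $\sigma'\ge\sigma/\kappa$ be another curved scale, with lag $v$. For $s=\pm v$, expanding squared norms gives
$$\begin{aligned}2\langle b_u(t),x_{t+s}-x_t\rangle={}&S(t,t+u)+S(t-u,t)-2\langle x_{t+u}-x_t,\,x_{t+s+u}-x_{t+s}\rangle\\&+[S(t,t+s)-S(t+u,t+s+u)]\\&-[S(t-u,t+s)-S(t,t+s+u)].\end{aligned}$$
The first line of the right side is at most $C\sigma^2$ in absolute value. Each bracket is an increment, over the shift $u$, of a monotone function whose oscillation in the window is at most $C\kappa\sigma'^2$. Add the identities for $s=\pm v$ and apply (4) to obtain
$$\frac1M\sum_{t\in I}|\langle b_u(t),b_v(t)\rangle|\le C(\sigma^2+\kappa\sigma\sigma'^2)\le C\kappa\sigma\sigma'.$$
The average absolute cosine between $b_u(t)$ and $b_v(t)$ is thus at most $C\kappa/\gamma^2=Cc_1$.

Given $d+1$ such scales, sum over all pairs. For small $c_1$, some $t$ makes the sum of absolute cosines less than one. The normalized vectors then have a strictly diagonally dominant Gram matrix. This gives $d+1$ independent vectors in $\mathbb R^d$, a contradiction. ∎

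*Completion of the proof.* Let $\mathcal N(\sigma)$ be the least number of $\sigma$-tight sets covering $I$. Then $\mathcal N(2)=1$, and $\mathcal N(\sigma)=M$ for $\sigma<\varepsilon$. Subdividing each tight set in space and in time shows that $\mathcal N(\sigma/3)\le C\mathcal N(\sigma)$. In particular, $\mathcal N(\sigma_0)\le C$.

We claim that if $\sigma\le\sigma_0$ is not curved, then
$$\mathcal N\big((1+\gamma)\sigma/3\big)\le3^{k+1}\mathcal N(\sigma). \tag{6}$$
Pull back an optimal cover of $I$ under $u\mapsto3u$. This covers $\{0,\dots,M/3-1\}$ by $\mathcal N(\sigma)$ sets, each of which we split using Lemma 3. A positive difference $u$ within a part has $u\le\sigma M/3$, $\ell(3u)\le\sigma$, and $\ell(u)\le K_0\sigma$. If $\ell(u)>(1+\gamma)\sigma/3$, then $\sigma$ would be curved. So every part is $(1+\gamma)\sigma/3$-tight. Three translates of these parts cover $I$, which proves (6).

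Let $\sigma_j=\sigma_0((1+\gamma)/3)^j$, and let $j^*$ be the first index with $\sigma_{j^*}<\varepsilon$. Consecutive scales have ratio at least two, so $j^*\le\Lambda$. Hence $(1+\gamma)^{j^*}\le e$ and $\varepsilon\le C3^{-j^*}$.

By Lemma 4, at most $d\lceil\log_2(1/\kappa)\rceil\le C\log\Lambda$ of the scales $\sigma_j$ are curved. Each costs a constant factor, and (6) applies to all the others. Therefore
$$cn/\Lambda^5\le M=\mathcal N(\sigma_{j^*})\le C\Lambda^C3^{Dj^*}\le C\Lambda^C\varepsilon^{-D}.$$
Rearranging proves the proposition. ∎

### A.5. Proposition 4

Let $K(i,j)=\exp(-\|x_i-x_j\|^2/(2\rho^2))$. This kernel is positive semidefinite, and it is nondecreasing under simultaneous forward shifts of $i$ and $j$. Define
$$\Psi(\tau)=\sum_{l=1}^mK(\tau,\tau+ls),\qquad\Delta(\tau)=\Psi(\tau)-\Psi(\tau-P).$$
The function $\Psi$ is nondecreasing with values in $[0,m]$, so $\Delta\ge0$ and $\sum_\tau\Delta(\tau)\le mP$. Also,
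$$|K(i,i+ls)-K(i',i'+ls)|\le\Delta(\tau)\qquad\text{for }i,i'\in[\tau-P,\tau],\ 0\le l\le m. \tag{7}$$

We use the standard Taylor features of the Gaussian kernel, centered at $x_\tau$. With $\xi=(x-x_\tau)/\rho$, put
$$\phi_\tau(x)=e^{-\|\xi\|^2/2}\big(\xi^\alpha/\sqrt{\alpha!}\big)_{|\alpha|<q}\in\mathbb R^{R_q}.$$
For $\tau\ge n+ms$, the points $x_{\tau-is}$ with $0\le i\le m$ have $\|\xi\|\le m\zeta\le1$. Truncating the exponential series gives
$$\langle\phi_\tau(x_{\tau-is}),\phi_\tau(x_{\tau-ls})\rangle=K(\tau-is,\tau-ls)+O(\zeta^{2q}). \tag{8}$$
Taylor's theorem for $g(x_\tau+\rho\xi)e^{\|\xi\|^2/2}$ gives a vector $\theta_\tau$ with $\|\theta_\tau\|\le C\Gamma$ and $|g-\langle\theta_\tau,\phi_\tau\rangle|\le C\Gamma\zeta^q$ at these points.

For a filter $a$ supported on $\{0,s,\dots,ms\}$ with $\|a\|_2\le A_0$, set
$$Q_a(\tau)=\sum_{i,l=0}^m a_{is}a_{ls}K(\tau-is,\tau-ls)\ge0.$$
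The two approximations imply
$$|(a*g(x))_\tau|^2\le C\Gamma^2\big(Q_a(\tau)+\zeta^{2q}\big)\qquad\text{for all }\tau\ge n+ms. \tag{9}$$

Now stack the features, taking $z_i=(\phi_\tau(x_{\tau-(m-i)s}))_{\tau\in\mathcal V}$ for $0\le i\le m$, padded with zeros to dimension $\nu R_q$. By (7) and (8), the corresponding matrix $E$ has entries of absolute value at most $C\zeta^{2q}+\sum_{\tau\in\mathcal V}\Delta(\tau)$.

Apply Proposition 2 with $N=m$, and place the resulting coefficients at the lags $0,s,\dots,ms$. Using (8) again, we get
$$\sum_{\tau\in\mathcal V}Q_a(\tau)\le C\Big(\zeta^{2q}+\sum_{\tau\in\mathcal V}\Delta(\tau)\Big).$$
For $0\le w\le P-ms$, inequality (7) gives $Q_a(\tau-w)\le Q_a(\tau)+C\Delta(\tau)$. Applying (9) at time $\tau-w$ finishes the proof. ∎

### A.6. Theorem 2

Fix an epoch $[T_0,2T_0)$. We may assume that $T_0$ exceeds a constant depending on $d,\beta,J$, since the earlier rounds cost only a constant.

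*Step 1: decomposing the sensor.* Let $\rho_j=\zeta^j$. Choose a smooth function $\psi$ supported in $\mathbb B$, with integral one, whose moments of orders $1,\dots,\lceil\beta\rceil-1$ vanish. Let $h_j$ be the convolution of $h$ with $\psi_j=\rho_j^{-d}\psi(\cdot/\rho_j)$. Put $g_1=h_1$ and $g_j=h_j-h_{j-1}$ for $2\le j\le J$. Then
$$\Big\|h-\sum_{j=1}^Jg_j\Big\|_\infty\le C\zeta^{J\beta},\qquad\|\partial^\alpha g_j\|_\infty\le C\zeta^{(j-1)\beta}\rho_j^{-|\alpha|}\quad(|\alpha|\le q).$$
The first bound follows from Taylor's theorem. For $j=1$, the second follows from $|h|\le1$. For $j\ge2$, the kernel $\partial^\alpha(\psi_j-\psi_{j-1})$ is supported in $\rho_{j-1}\mathbb B$, has $L^1$ norm at most $C\rho_j^{-|\alpha|}$, and annihilates polynomials of degree less than $\beta$. Subtracting the local Taylor polynomial of $h$ gives the bound.

*Step 2: choosing an expert.* For large $T_0$, Proposition 3 gives lags $s_j\le n_j$ such that
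$$\|x_t-x_{t-s_j}\|\le C(\log T_0)^C\zeta^{j+2}\le\zeta\rho_j\qquad\text{for all }t\ge n_j.$$
Consider the expert with these lags, and define
$$V_j=\Big\{\sum_{l>j}i_ls_l:0\le i_l\le2m_l\Big\},\qquad P_j=3(m_1+\dots+m_j)n_j.$$
Then $|V_j|\le\nu_j$. Every element of $U_0+U_0$ has the form $v+w$ with $v\in V_j$ and $0\le w\le P_j-m_js_j$.

We have $\zeta\to0$ and $n_J=\lceil\zeta^DT_0\rceil=o(T_0)$. So for large $T_0$, we have $\zeta\le1/m_j$, and every $t\ge T_0$ satisfies $t\ge2\max U$ and $t-v\ge n_j+P_j$ for all $j$ and all $v\in V_j$.

*Step 3: the error in one round.* Fix $t$ in the epoch. For each $j$, apply Proposition 4 to $g_j$ with parameters $\nu_j,\rho_j,n_j,s_j,P_j$ and with $\mathcal V=t-V_j$. This gives numbers $\Delta_j$, which do not depend on $t$, and a filter $a^{(j)}$ such that
$$|(a^{(j)}*g_j(x))_{t-u}|^2\le C\zeta^{2(j-1)\beta}\Big(\zeta^{2q}+\sum_{v\in V_j}\Delta_j(t-v)\Big)\qquad\text{for all }u\in U_0+U_0.$$
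The filter $a=a^{(1)}*\dots*a^{(J)}$ is supported on $U_0$, and $\|a\|_2\le\prod_j\|a^{(j)}\|_1\le A$. For each $j$, the convolution of the other factors is also supported on $U_0$ and has $\ell_1$ norm at most $A$. Proposition 1 and the inequality $q\ge J\beta$ therefore give
$$|\hat y_t-y_t|^2\le C\zeta^{2J\beta}+C\sum_{j=1}^J\zeta^{2(j-1)\beta}\sum_{v\in V_j}\Delta_j(t-v).$$

*Step 4: summation.* We have $\sum_t\sum_{v\in V_j}\Delta_j(t-v)\le\nu_jm_jP_j\le C\zeta^{-(j+2)D}$ and $T_0=\zeta^{-(J+3)D}$. The error of this expert over the epoch is thus at most
$$C\zeta^{-3D}\sum_{j=0}^J\zeta^{j(2\beta-D)}\le C\,T_0^{\,3/(J+3)+(1-2\beta/D)_+}.$$
By (F3), aggregation adds at most $8J\log T_0$. Since $3/(J+3)\le\eta$, summing over the dyadic epochs proves the theorem. ∎

### A.7. Theorem 3

In both parts we draw the system at random. Some realization then has expected error at least the average.

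(a) Take $h(x)=x$ and independent uniform signs $\theta_0,\dots,\theta_{d-1}$. Let $x_0=\theta_0e_1$, and let $f$ be linear with $f(e_i)=\theta_ie_{i+1}$ for $i<d$ and $f(e_d)=0$. For $t<d$, we have $y_t=\pm e_{t+1}$ with a sign independent of the past. Each of these rounds costs at least one in expectation.

(b) Let $\varepsilon=\frac12T^{-1/D}$. We first construct a trajectory whose first $T$ states are $c\varepsilon$-separated. For $d=1$, take $x_t=e^{-t/T}$.

For $d\ge2$, draw $\alpha$ uniformly from $[0,1]^k$. The expected number of integers $1\le s\le\varepsilon T$ for which every $s\alpha_l$ is within $\varepsilon$ of an integer is at most $\varepsilon T(2\varepsilon)^k=1/2$. Fix $\alpha$ for which there is no such $s$, and set
$$x_t=e^{-t/T}k^{-1/2}\big(e^{2\pi it\alpha_l}\big)_{l\le k}\in\mathbb C^k\subseteq\mathbb R^d.$$
This is the trajectory of a linear contraction. If two times below $T$ differ by more than $\varepsilon T$, the norms of their states differ by at least $\varepsilon/e$. Otherwise, one of their phases differs by at least $2\pi\varepsilon$. Both cases give the required separation.

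Place smooth bumps of radius $c'\varepsilon$ and height $c''\varepsilon^\beta$ at these $T$ states, with well-separated supports and independent uniform signs. For small $c''$, their sum $h$ satisfies Assumption 3. Each observation has a sign independent of the past, so $\mathbb EL_T\ge cT\varepsilon^{2\beta}\ge cT^{1-2\beta/D}$.

Finally, the constant sensors $h=\pm1$ force an expected error of at least one in the first round. This covers the case $2\beta\ge D$. ∎
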